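\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\Prob{\mathbf{Prob}}
\def\WC{\mathrm{WC}}
\def\SC{\mathrm{SC}}
\def\SLP{\mathrm{SLP}}
\def\err{\mathrm{err}}
\def\ent{\mathrm{ent}}
\def\Cov{\mathrm{Cov}}
\def\vol{\mathrm{vol}}

\begin{document}
\title{Stochastic and Worst-case Condition Numbers\\ at Solutions of Any Multiplicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the stochastic and the worst-case loss of precision at an isolated solution, of any multiplicity, of a square analytic system, in the limit of small perturbations. Let the perturbation be uniform in the ball of a block symmetric norm. This class contains all absolute norms, all unitarily invariant norms and all operator $p\to q$ norms. We show that the two losses differ by at most $\alpha(\ln R+C)$, where $\alpha$ is the H\"older exponent of the solution, $R$ is the radius of the unit ball in isotropic position and $C$ is universal. A power of a linear form already gives a difference of at least $\alpha\ln R$. The proof rests on a dimension-free lower bound for the geometric mean of a polynomial on such a ball. We also find the exact constant for the Euclidean norm, and the best bound that holds for all norms on $\R^m$.
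\end{abstract}

\section{Introduction}
Let the input $x\in\R^m$ and the output $y\in\C^n$ of a computational problem be related by $F(x,y)=0$, where $F$ is holomorphic near $(x,y)$ and takes values in $\C^n$. Throughout, we assume that $y$ is an {\bf isolated} zero of $F(x,\cdot)$. Its multiplicity $\mu$ is arbitrary. Examples are values of analytic functions, multiple roots, defective eigenvalues and singular isolated solutions of polynomial systems. Structured perturbations are included by taking the parameters of the structure as the input.

For small $h$, the system $F(x+h,\cdot)=0$ has $\mu$ complex solutions $y_1(h),\dots,y_\mu(h)$ near $y$. Fix a seminorm on $\C^n$, for instance a norm or the modulus of one component, and put
$$
\err(h)=\max_i\|y_i(h)-y\|.
$$
We exclude the trivial case in which $\err$ vanishes identically near $0$. Let $K$ be the unit ball of a norm on $\R^m$ and let $X$ be uniform in $K$. The {\bf worst-case condition number}, the {\bf stochastic condition number} and the {\bf stochastic loss of precision} are
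\begin{gather*}
\WC=\lim_{\delta\downarrow0}\max_{v\in K}\frac{\err(\delta v)}{\delta^\alpha},\qquad
\SC=\lim_{\delta\downarrow0}\E\,\frac{\err(\delta X)}{\delta^\alpha},\\
\SLP=\lim_{\delta\downarrow0}\E\ln\frac{\err(\delta X)}{\delta^\alpha}.
\end{gather*}
By Lemma \ref{reduce}, there is exactly one $\alpha>0$ for which $0<\WC<\infty$. It is rational, and all three limits exist. We call $\alpha$ the {\bf H\"older exponent}. The worst-case loss of precision is $\ln\WC$. Losses are converted to bits on division by $\ln2$.

For a simple solution with $\alpha=1$, these are the quantities of Cheung and Zhou \cite{CZ}, up to a normalization that cancels in every comparison. A Euclidean ball $K$ gives their norm-wise numbers and a box gives their component-wise numbers. They showed that in both cases the two losses differ by at most $\frac12\ln m+O(1)$, and concluded that worst-case analysis is only mildly pessimistic.

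That conclusion rests on linearization, which fails at multiple solutions, where the most precision is lost. The leading term of the error is then an algebraic function of arbitrary degree. For a derogatory eigenvalue it is typically a power of a spectral radius \cite{MBO}. Such a function might be large only on a tiny set of perturbations. We show that, for a wide class of norms, it conceals its worst case no better than a linear function does, up to a universal constant.

Call a norm {\bf block symmetric} if $\R^m=E_1\oplus\dots\oplus E_s$ and for each $j$ there is a group of linear isometries that fixes the other blocks pointwise, acts irreducibly on $E_j$, and contains the map equal to $-I$ on $E_j$. The class contains:
\begin{itemize}
\item all absolute norms, such as weighted $\ell_p$ norms (the blocks are the coordinate axes);
\item all unitarily invariant norms on real or complex matrices, and all operator norms $\|\cdot\|_{p\to q}$ on real matrices (one block);
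\item absolute norms of such norms, such as $\max\{\|\Delta A\|/\|A\|,\|\Delta b\|/\|b\|\}$.
\end{itemize}
The radius of $K$ in isotropic position is
$$
R(K)=\max_{v\in K}\big(v^T\Cov(X)^{-1}v\big)^{1/2}\ \geq\ \sqrt m .
$$
The letters $C$ and $c$ denote positive universal constants, whose values may change from line to line. Our main result is the following.

\begin{theorem}\label{main}
If the norm is block symmetric, then for every problem as above
$$
0\leq\ln\WC-\SLP\leq\alpha\big(\ln R(K)+C\big)
\quad\mbox{and}\quad
\big(e^CR(K)\big)^{-\alpha}\leq\frac{\SC}{\WC}\leq1 .
$$
Conversely, for every norm and all positive integers $p,q$, there is a linear form $\ell$ such that the problem $y^q=\ell(x)^p$ at $x=0$ has $\alpha=p/q$ and $\ln\WC-\SLP\geq\alpha\ln R(K)$.
\end{theorem}

The bound involves neither the multiplicity, nor the degree, nor the number of outputs. The comparisons in \cite{WWWS,St,CZ,Ar} concern differentiable problems. Lotz and Noferini \cite{LN} study singular matrix polynomials, where the solution is not isolated and the worst-case condition number can be infinite while the stochastic one is finite. The best general estimate we know is obtained by combining our Lemma \ref{reduce} with the inequalities of Carbery and Wright \cite{CW}, or with \cite[Lemmas 2.4 and 2.5]{CPR}. It is $\alpha(\ln m+C)$. This is asymptotically twice the true value whenever $R(K)$ has order $\sqrt m$, as it does for boxes and for the spectral norm.

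\begin{corollary}\label{cor}
(a) If $K$ is a box, then $\ln\WC-\SLP\leq\alpha(\frac12\ln m+C)$.

(b) For any eigenvalue of any real $n\times n$ matrix, with real perturbations uniform in the ball of the spectral norm, $\ln\WC-\SLP\leq\alpha(\ln n+C)$.

(c) Let $A_1,\dots,A_m$ be square matrices of a common, arbitrary size, and let $\rho$ denote the spectral radius. If the norm is block symmetric, then
$$
\max_{v\in K}\rho\Big(\sum v_iA_i\Big)\leq C\,R(K)\exp\E\ln\rho\Big(\sum X_iA_i\Big).
$$
\end{corollary}

Theorem \ref{main} follows from an inequality for polynomials. We write $|\cdot|$ for the Euclidean norm.

\begin{theorem}\label{poly}
Let the norm be block symmetric and suppose $\Cov(X)=I$. Let $P$ be a polynomial of degree $d\geq1$ on $\R^m$ with complex coefficients, and let $P_d$ be its homogeneous part of degree $d$. Then
$$
\exp\E\ln|P(X)|\ \geq\ c^d\max_{\theta\in\R^m,\ |\theta|=1}|P_d(\theta)|.
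$$
\end{theorem}

For product measures, dimension-free lower bounds on the $L^2$ norm of $P$ are proved in \cite{GM,Ko}. They use the Euclidean norm of the leading coefficients. That norm cannot be used here, as $|v|^2-m$ on the isotropic Euclidean ball shows. Theorem \ref{poly} requires no independence, and it bounds the geometric mean, which is what the loss of precision measures.

Our last result gives exact constants. Its proof is elementary.

\begin{theorem}\label{exact}
For every problem as above and every norm,
$$
\ln\WC-\SLP\leq\alpha\Big(1+\frac12+\dots+\frac1m\Big).
$$
For the Euclidean norm, $\ln\WC-\SLP\leq\alpha c_m$, where
$$
c_m=-\E\ln|X_1|=\begin{cases}
1+\frac13+\dots+\frac1m&\mbox{if $m$ is odd,}\\
\ln2+\frac12+\frac14+\dots+\frac1m&\mbox{if $m$ is even.}
\end{cases}
$$
The problem $y^q=x_1^p$ at $x=0$ attains the first bound for the $\ell_1$ norm, and the second for the Euclidean norm.
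\end{theorem}

The number $c_m$ is the one computed in \cite[Corollary 1]{CZ} for differentiable scalar problems. So their formula is the sharp constant at all isolated analytic solutions.

\noindent{\bf Note:} We do not know whether Theorems \ref{main} and \ref{poly} hold for every norm. Block symmetry is used only to obtain Lemma \ref{block}. The constant $C$ produced by our proof is large, and we have not tried to optimize it.

\section{Proof of Theorem \ref{poly}}
In this section $\Cov(X)=I$. Hence the linear isometries of the norm are orthogonal maps, and the blocks are mutually orthogonal. Also $K$ contains the Euclidean unit ball, because $\max_{v\in K}\langle v,\theta\rangle\geq(\E\langle X,\theta\rangle^2)^{1/2}=1$ for every unit vector $\theta$.

The idea is to recover $P_d(\theta)$ by moving $X$ in the direction $\theta$. A translation quickly leaves $K$. We therefore build admissible displacements that approximate $\theta$ at each scale, and then combine the scales.

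Write $\ent$ for differential entropy and $D(\cdot\|\cdot)$ for relative entropy. We use the following known results.
\begin{itemize}
\item[(A)] \cite{CW} If $X$ is uniform in a convex body and $P$ has degree at most $d$, then $\ln\E|P(X)|^{1/d}\leq\frac1d\E\ln|P(X)|+C$.
\item[(B)] \cite{KL} A log-concave probability density on $\R^k$ with covariance $I$ is bounded by $C^k$.
\item[(C)] \cite{Pi} For every symmetric convex body $K\subset\R^k$ there is a centered ellipsoid $\mathcal E$ such that, for all $t\geq1$, $K$ is covered by at most $e^{Ck/t}$ translates of $t\mathcal E$, and $\mathcal E$ by at most $e^{Ck/t}$ translates of $tK$.
\item[(D)] \cite{Mc}, \cite[\S9.4]{AGS} For any law on $K$, the optimal coupling with $X$ for the quadratic cost has the form $(X,T(X))$, with $T$ the gradient of a convex function. On such maps $T:K\to K$, the functional $D(T(X)\|X)$ is convex in $T$.
\item[(E)] \cite{OV} Let $\pi$ have density proportional to $1_K(v)e^{-|v-y|^2/2\sigma^2}$, and let $\pi'=f\pi$ be a probability measure with $f$ smooth and positive. The logarithmic Sobolev and Talagrand inequalities give $W_2(\pi,\pi')^2\leq\sigma^4\int|\nabla\ln f|^2d\pi'$, where $W_2$ is the quadratic transport distance.
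\end{itemize}

Let $G$ be a standard Gaussian vector independent of $X$. For $\sigma>0$ put
$$
Y=X+\sigma G,\qquad M(\sigma)=\Cov\big(\E[G\mid Y]\big)\preceq I .
$$
The matrix $M(\sigma)$ commutes with every isometry. It is therefore block diagonal, and scalar on each block. The use of (C) in the next proof follows an idea from \cite{GiM}.

\begin{lemma}\label{one}
Let $K\subset\R^k$ be a symmetric convex body with $\Cov(X)=I$, whose isometry group acts irreducibly. Then $M(\sigma)\preceq C\sigma^{1/3}I$ for all $\sigma>0$.
\end{lemma}
\begin{proof}
We may assume $\sigma\leq1$. Write $M(\sigma)=\beta I$. Order the semiaxes of the ellipsoid in (C) increasingly, put $j=\lceil k/2\rceil$, and let $\lambda\sqrt k$ be the length of the $j$th.

The projection of $K$ on the span of the first $j$ axes is covered by $e^{Ck}$ balls of radius $\lambda\sqrt k$. So its volume is at most $(C\lambda)^j$. By (B), applied to the projection of $X$, this volume is at least $C^{-j}$. Hence $\lambda\geq c$. It follows that $\mathcal E$ contains the ball of radius $c\sqrt k$ in a subspace of dimension at least $k/2$. Let $Z$ be the projection of $G$ on that subspace.

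A law with mean $a$ has relative entropy at least $|a|^2/2$ with respect to the standard Gaussian. With $I(\cdot\,;\cdot)$ denoting mutual information, this and data processing give
\begin{align*}
\frac{k\beta}2\leq\E\big|\E[Z\mid Y]\big|^2&\leq2I(Z;Y)\leq2I(Z;X+\sigma Z)\\
&=2\big(\ent(X+\sigma Z)-\ent(X)\big).
\end{align*}
Put $t=\sigma^{-1/3}$. The event $A=\{|Z|\leq t\sqrt k\}$ fails with probability $p\leq\sigma^{2/3}$.

On $A$ we have $\sigma Z\in C\sigma t\mathcal E$, and this set is covered by $e^{Ck/t}$ translates of $C\sigma t^2K$. So $X+\sigma Z$ lies in a set of volume at most $e^{Ck/t}(1+C\sigma t^2)^k\vol(K)$. Since $\ent(X)=\ln\vol(K)$, its entropy given $A$ is at most $\ent(X)+Ck\sigma^{1/3}$.

Given the complement of $A$, the second moment of $X+\sigma Z$ is at most $k(1+\sigma^2/p)$. The Gaussian bound on entropy, and $\ent(X)\geq-Ck$ from (B), bound its entropy by $\ent(X)+Ck+k\sigma^2/2p$.

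The indicator of $A$ has entropy at most $2\sqrt p$. Altogether
$$
\ent(X+\sigma Z)-\ent(X)\leq2\sqrt p+Ck\sigma^{1/3}+Ckp+k\sigma^2/2\leq Ck\sigma^{1/3}.\qedhere
$$
\end{proof}

\begin{lemma}\label{block}
For every block symmetric norm with $\Cov(X)=I$, we have $M(\sigma)\preceq C\sigma^{1/3}I$ for all $\sigma>0$.
\end{lemma}
\begin{proof}
Fix a block, of dimension $k$. Let $X',G'$ be the components of $X,G$ in it, and $X'',G''$ the remaining components. Given $X''$, the vector $X'$ is uniform in a symmetric convex body on which the group of the block acts irreducibly. Its conditional covariance is thus $r^2I$, with $r=r(X'')>0$ almost surely.

The triple $(X'',G'',X'+\sigma G')$ determines $Y$, and $G''$ is independent of $(X,G')$. Applying Lemma \ref{one} conditionally, with noise level $\sigma/r$, we get
$$
\E\big|\E[G'\mid Y]\big|^2\leq\E\big|\E[G'\mid X'',X'+\sigma G']\big|^2\leq Ck\sigma^{1/3}\,\E\, r^{-1/3}.
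$$
By Markov's inequality applied conditionally on $X''$,
$$
\Prob(r\leq a)\leq2\,\Prob(|X'|^2\leq2a^2k).
$$
On the last event, at least half of the coordinates of $X'$ lie in $[-2a,2a]$. By (B), each coordinate does so with probability at most $Ca$. Hence $\Prob(r\leq a)\leq Ca$ and $\E\, r^{-1/3}\leq C$. The claim follows because $M(\sigma)$ is block diagonal and scalar on each block.
\end{proof}

The next lemma resamples $X$ from a Gaussian observation of itself, a device that comes from Eldan's stochastic localization \cite{El}.

\begin{lemma}\label{move}
Let $|\theta|=1$ and $0<\sigma\leq1$. There is a map $T:K\to K$, the gradient of a convex function, such that $D(T(X)\|X)\leq\frac12$ and
$$
T(X)-X=\sigma\big(\theta+w(X)\big),\qquad\E|w(X)|\leq C\sigma^{1/12}.
$$
\end{lemma}
\begin{proof}
Let $e^{-\psi}$ be the density of $Y$, and let $\pi_y$ be the law of $X$ given $Y=y$. By Pr\'ekopa's theorem $\psi$ is convex. Differentiation shows that the mean of $\pi_y$ is $y-\sigma^2\nabla\psi(y)$ and that
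$$
\sigma^2\nabla^2\psi(y)=I-\Cov(G\mid Y=y).
$$
Thus $q(y)=\sigma^2\theta^T\nabla^2\psi(y)\theta$ lies in $[0,1]$, and $\E\, q(Y)=\theta^TM(\sigma)\theta$.

Given $Y$, let $\widetilde X$ have law $\pi_{Y+\sigma\theta}$. By data processing,
$$
D(\widetilde X\|X)\leq D(Y+\sigma\theta\|Y)\leq D(G+\theta\|G)=\tfrac12 .
$$
The density of $\pi_{y+\sigma\theta}$ with respect to $\pi_y$ is proportional to $e^{\langle v,\theta\rangle/\sigma}$. By (E), we can couple the two conditional laws so that $\E|\widetilde X-X|^2\leq\sigma^2$. Let $T$ be the optimal map in (D) from $X$ to the law of $\widetilde X$. Then $\E|T(X)-X|^2\leq\sigma^2$ as well, and
\begin{align*}
\E\langle T(X)-X,\theta\rangle&=\sigma-\sigma^2\,\E\langle\nabla\psi(Y+\sigma\theta)-\nabla\psi(Y),\theta\rangle\\
&=\sigma-\sigma\int_0^1\E\, q(Y+a\sigma\theta)\,da .
\end{align*}
Expanding the square gives $\E|w(X)|^2\leq2\int_0^1\E\, q(Y+a\sigma\theta)\,da$.

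Let $f_a$ be the density of the law of $Y+a\sigma\theta$ with respect to that of $Y$. Data processing for the $\chi^2$ divergence gives $\E f_a(Y)^2\leq e^{a^2}\leq e$. By the Cauchy--Schwarz inequality, $q^2\leq q$ and Lemma \ref{block},
$$
\E\, q(Y+a\sigma\theta)\leq\big(e\,\E\, q(Y)\big)^{1/2}\leq C\sigma^{1/6}.\qedhere
$$
\end{proof}

The following two facts are classical; the first is in the spirit of \cite{Vi}.

\begin{lemma}\label{class}
Put $U=\frac1d\ln|P|$ and $u=\frac1d\ln|P_d|$ on $\C^m$.

(a) For $v\in\R^m$ and $z\in\C^m$,
$$
u(z)\leq\ln2+\frac1{2\pi}\int_0^{2\pi}U\big(v+\mathrm{Re}(e^{i\varphi}z)\big)\,d\varphi .
$$

(b) If $u\leq0$ on the real unit sphere, then $u(z)\leq\ln(|\mathrm{Re}\,z|+|\mathrm{Im}\,z|)$ for all $z\in\C^m$.
\end{lemma}
\begin{proof}
(a) Apply Jensen's formula to the polynomial $\zeta^dP\big(v+(z/\zeta+\zeta\bar z)/2\big)$, whose value at $\zeta=0$ is $P_d(z/2)$.

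(b) Multiplying $z$ by a unimodular scalar preserves $u(z)$, $|z|$ and the area spanned by $\mathrm{Re}\,z$ and $\mathrm{Im}\,z$. Choose the scalar so that the real and imaginary parts become orthogonal, the real part being the longer. This does not increase the sum of their lengths. The case of a real $z$ is trivial. Otherwise, after scaling, $z=af+ia'f'$ with $f,f'$ orthonormal, $a\geq a'>0$ and $a+a'=1$. For $\zeta=e^{i\varphi}$,
$$
\frac{1+\zeta^2}2f+i\,\frac{1-\zeta^2}2f'=\zeta\,(f\cos\varphi+f'\sin\varphi).
$$
By the maximum principle, $|P_d|\leq1$ at the left-hand side whenever $|\zeta|\leq1$. Take $\zeta^2=a-a'$.
\end{proof}

It remains to combine the scales. Put $\sigma_k=\exp(-2^k)$ for $k\geq1$, and let $e_1,\dots,e_N$ be the standard basis of $\C^N$.

\begin{lemma}\label{chain}
Let $A>0$ and $\eta_k=A\sigma_k^{1/12}$. Let $\Phi$ be plurisubharmonic on $\C^N$, with $\Phi(e_N)\geq0$ and
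$$
\Phi(z)\leq\ln\Big(\Big|\sum_kz_k\Big|+\sum_k\eta_k|z_k|\Big)\qquad\mbox{for all }z\in\C^N .
$$
Then there is a point $z$ with $\sum_k|z_k|/\sigma_k\leq18$ and $\Phi(z)\geq-CA$.
\end{lemma}
\begin{proof}
For $k=N,\dots,1$ we construct $z^{(k)}$, supported on the coordinates $k,\dots,N$, with coordinate sum $1$, with $\|z^{(k)}\|_1\leq3$ and with $\Phi(z^{(k)})\geq-\varepsilon_k$. Start from $z^{(N)}=e_N$ and $\varepsilon_N=0$. Given $z^{(k+1)}$, consider
$$
g(t)=\Phi\big(te_k+(1-t)z^{(k+1)}\big),\qquad g^*(r)=\max_{|t-1|\leq r}g(t).
$$
Then $g^*(1)\geq g(0)\geq-\varepsilon_{k+1}$. The argument of $\Phi$ has coordinate sum $1$ and the $\eta_j$ decrease, so $g^*(e)\leq(1+4e)\eta_k\leq12\eta_k$. Since $g$ is subharmonic, $g^*$ is a convex function of $\ln r$. With $L=\ln(1/\sigma_{k+1})=2^{k+1}$, this gives
$$
g^*(\sigma_{k+1})\geq(1+L)g^*(1)-Lg^*(e)\geq-2^{k+2}(\varepsilon_{k+1}+12\eta_k)=:-\varepsilon_k .
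$$
Choose $t$ attaining $g^*(\sigma_{k+1})$ and put $z^{(k)}=te_k+(1-t)z^{(k+1)}$. Its $\ell_1$ norm is at most $1+4\sigma_{k+1}\leq3$, so the construction continues.

The recursion yields
$$
\varepsilon_1\leq12A\sum_{k\geq1}2^{k(k+5)/2}\exp(-2^k/12)\leq CA .
$$
The vector $z=z^{(1)}$ has $|z_1|\leq2$, and $|z_j|\leq2\sigma_2\cdots\sigma_j$ for $j\geq2$. Therefore
$$
\sum_j|z_j|/\sigma_j\leq2e^2+2(1+\sigma_2+\sigma_2\sigma_3+\cdots)\leq18.\qedhere
$$
\end{proof}

\subsection{Proof of Theorem \ref{poly}}
\begin{proof}
Let $U$ and $u$ be as in Lemma \ref{class}. Scale $P$ so that the maximum of $u$ on the real unit sphere is $0$, and let $\theta$ attain it. We must show that $\E\,U(X)\geq-C$.

Put $\kappa=1/(m+1)$, and let $N\geq1$ be the least integer with $\sigma_N\leq\kappa$. For $k<N$, let $T_k$ and $w_k$ be given by Lemma \ref{move} with $\sigma=\sigma_k$. Put $w_N=0$, and define the bounded random vectors $b_k=\theta+w_k(X)$ for $k\leq N$. The function
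$$
\Phi(z)=\E\,u\Big(\sum_kz_kb_k\Big),\qquad z\in\C^N,
$$
is plurisubharmonic. It satisfies $\Phi(e_N)=0$ and $\Phi(\lambda z)=\Phi(z)+\ln|\lambda|$.

\medskip\noindent{\bf Upper bound for $\Phi$.} For $t_k\geq0$ with $\sum t_k\leq1$, put
\begin{align*}
X_t&=(1-\kappa)\Big(X+\sum_{k\leq N}t_k\sigma_kb_k\Big)\\
&=(1-\kappa)\Big(X+\sum_{k<N}t_k\big(T_k(X)-X\big)\Big)+\kappa v,
\end{align*}
where $v=(1-\kappa)t_N\sigma_N\theta/\kappa$. This $v$ is deterministic and $|v|\leq1$, so $v\in K$. The last bracket is a convex combination of $X$ and the $T_k(X)$. By (D), its relative entropy with respect to $X$ is at most $\frac12$. Hence $X_t\in K$ and
$$
D(X_t\|X)\leq\tfrac12+m\ln\frac1{1-\kappa}\leq\tfrac32 .
$$
The variational inequality for relative entropy and (A) now give
\begin{equation}\label{typ}
\E\,U(X_t)\leq\tfrac32+\ln\E\, e^{U(X)}\leq\E\,U(X)+C .
\end{equation}
Let $z\in\C^N$ satisfy $\sum|z_k|/\sigma_k\leq\frac12$. Apply Lemma \ref{class}(a) to the real vector $(1-\kappa)(X+\sum|z_k|b_k)$ and the complex vector $(1-\kappa)\sum z_kb_k$. The points in the integral are the $X_t$ with
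$$
t_k=\big(|z_k|+\mathrm{Re}(e^{i\varphi}z_k)\big)/\sigma_k .
$$
These $t_k$ are deterministic and nonnegative, with sum at most $1$. Taking expectations, and using (\ref{typ}) and $1-\kappa\geq\frac12$, we obtain
\begin{equation}\label{up}
\Phi(z)\leq\E\,U(X)+C\qquad\mbox{whenever}\quad\sum_k|z_k|/\sigma_k\leq\tfrac12 .
\end{equation}

\noindent{\bf Lower bound for $\Phi$.} We have $\sum z_kb_k=(\sum z_k)\theta+\sum z_kw_k(X)$. Multiply $z$ by a unimodular scalar that makes $\sum z_k$ real. Lemma \ref{class}(b) and the concavity of the logarithm then give
$$
\Phi(z)\leq\ln\Big(\Big|\sum_kz_k\Big|+2\sum_k|z_k|\,\E|w_k(X)|\Big).
$$
By Lemma \ref{move}, the hypothesis of Lemma \ref{chain} holds with a universal $A$. Let $z$ be the point given by that lemma. Then $z/36$ is admissible in (\ref{up}), and $\Phi(z/36)\geq-C$. Hence $\E\,U(X)\geq-C$.
\end{proof}

\section{Proof of Theorems \ref{main} and \ref{exact}}
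In this section the norm is arbitrary unless we say otherwise. Define
$$
\Gamma(K)=\sup_P\frac1{\deg P}\Big(\ln\max_K|P|-\E\ln|P(X)|\Big),
$$
where $P$ ranges over the nonconstant homogeneous polynomials with complex coefficients. Both $\Gamma(K)$ and $R(K)$ are invariant under invertible linear maps.

\begin{lemma}\label{reduce}
There is a rational $\alpha>0$ for which $\WC$, $\SC$ and $\SLP$ exist and are finite, with $\WC>0$. Moreover
$$
e^{\SLP}\leq\SC\leq\WC\qquad\mbox{and}\qquad\ln\WC-\SLP\leq\alpha\,\Gamma(K).
$$
\end{lemma}
\begin{proof}
Write the output seminorm as $\max_{\ell\in\mathcal L}|\ell(\cdot)|$, where $\mathcal L$ is a compact set of linear forms. Put
$$
\prod_{i=1}^\mu\big(\tau-\ell(y_i(h)-y)\big)=\tau^\mu+\sum_{k=1}^\mu a_k(\ell,h)\tau^{\mu-k}.
$$
Since $y$ is isolated, the $a_k$ are holomorphic in $h$ near $0$, by the trace theorem for finite holomorphic maps \cite[Chapter 5]{GH}. They are polynomial in $\ell$, and they vanish at $h=0$. Let $\alpha$ be the minimum, over $\ell\in\mathcal L$ and $k$, of the order of vanishing of $a_k(\ell,\cdot)$ divided by $k$. It is finite because $\err\not\equiv0$. It is attained because the orders are integers and $k\leq\mu$.

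Let $a_k^0(\ell,\cdot)$ be the homogeneous part of degree $\alpha k$ of $a_k(\ell,\cdot)$, taken to be $0$ if $\alpha k$ is not an integer. Then $\delta^{-\alpha k}a_k(\ell,\delta v)\to a_k^0(\ell,v)$ uniformly on $\mathcal L\times K$. Let $\tau_i(\ell,v)$ be the roots of $\tau^\mu+\sum a_k^0(\ell,v)\tau^{\mu-k}$. By continuity of roots,
$$
\delta^{-\alpha}\err(\delta v)\longrightarrow\omega(v):=\max_{\ell,i}|\tau_i(\ell,v)|\qquad\mbox{uniformly on }K .
$$
Some $a_k^0(\ell,\cdot)$ is a nonzero polynomial, so $\omega>0$ almost everywhere. Thus $\WC=\max_K\omega>0$ and $\SC=\E\,\omega(X)$.

For the logarithms, take $\ell$ and $k$ attaining $\alpha$. After a real linear change of coordinates, $a_k^0(\ell,\cdot)$ is nonzero at the first basis vector. By Weierstrass preparation, $a_k(\ell,h)$ is then a unit times a monic polynomial of degree $\alpha k$ in $h_1$. Also $|a_k(\ell,h)|\leq2^\mu\err(h)^k$. So, for small $\delta$,
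$$
\big(\delta^{-\alpha}\err(\delta v)\big)^k\geq\gamma\prod_{j=1}^{\alpha k}|v_1-t_j|,
$$
where $\gamma>0$ is fixed and the $t_j\in\C$ depend only on $\delta,v_2,\dots,v_m$. Hence $\ln(\delta^{-\alpha}\err(\delta X))$ is bounded in $L^2$ as $\delta\to0$. Therefore $\SLP=\E\ln\omega(X)$, and $e^{\SLP}\leq\SC$ by Jensen's inequality.

Finally, choose $v^*\in K$ and $\ell$ with $\max_i|\tau_i(\ell,v^*)|=\WC$. Put $p_j(v)=\sum_i\tau_i(\ell,v)^j$. By Newton's identities, $p_j$ is either zero or a homogeneous polynomial of degree $\alpha j$. Since $|p_j|\leq\mu\,\omega^j$, whenever $p_j(v^*)\neq0$ we have
$$
\SLP\geq\frac{\E\ln|p_j(X)|-\ln\mu}j\geq\frac{\ln|p_j(v^*)|-\ln\mu}j-\alpha\,\Gamma(K).
$$
The series $\sum_{j\geq0}p_j(v^*)\zeta^j=\sum_i(1-\tau_i(\ell,v^*)\zeta)^{-1}$ has radius of convergence $1/\WC$. So $\limsup_j|p_j(v^*)|^{1/j}=\WC$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main} and Corollary \ref{cor}}
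\begin{proof}
Choose coordinates in which $\Cov(X)=I$, so that $R(K)=\max_K|v|$. If $P$ is homogeneous of degree $d$, then $\max_K|P|\leq R(K)^d\max_{|\theta|=1}|P(\theta)|$. For a block symmetric norm, Theorem \ref{poly} gives $\Gamma(K)\leq\ln R(K)+C$. Both bounds of Theorem \ref{main} now follow from Lemma \ref{reduce}.

For the converse, take $v^*\in K$ with $|v^*|=R(K)$, and put $\ell(v)=\langle v,v^*\rangle/|v^*|$. The problem $y^q=\ell(x)^p$ has $\err(h)=|\ell(h)|^\alpha$ with $\alpha=p/q$. So $\WC=R(K)^\alpha$, while $\SLP\leq\frac\alpha2\ln\E\,\ell(X)^2=0$.

We turn to the corollary. A box has $R(K)^2=3m$, which gives (a).

For (b), take $F(A,\lambda)=\det(\lambda I-A)$. A uniform matrix in the spectral unit ball is distributed as an $n\times n$ block of a Haar orthogonal matrix of order $2n+1$ \cite[Chapter 7]{Ea}. Its entries are uncorrelated and have variance $1/(2n+1)$. The largest Frobenius norm in the ball is $\sqrt n$. Hence $R(K)^2=n(2n+1)$.

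For (c), take $F(x,\lambda)=\det(\lambda I-\sum x_iA_i)$ at $(0,0)$. Then $\err(h)=\rho(\sum h_iA_i)$. Either this vanishes identically and there is nothing to prove, or $\alpha=1$ and Theorem \ref{main} applies.
\end{proof}

\subsection{Proof of Theorem \ref{exact}}
\begin{proof}
By Lemma \ref{reduce} it suffices to bound $\Gamma(K)$. Let $P$ be homogeneous of degree $d$, and let $v^*\in\partial K$ maximize $|P|$ on $K$. Let $L(v)\leq2$ be the length of the interval $\{t:v+tv^*\in K\}$.

The polynomial $t\mapsto P(v+tv^*)$ has degree $d$ and leading coefficient $P(v^*)$. For any $a\in\C$, the mean of $\ln|t-a|$ over a real interval of length $L$ is at least $\ln(L/2)-1$, with equality when $a$ is the midpoint. Factoring the polynomial and integrating over the chords parallel to $v^*$, we get
\begin{equation}\label{chord}
\frac1d\Big(\ln|P(v^*)|-\E\ln|P(X)|\Big)\leq1+\E\ln\frac2{L(X)} .
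\end{equation}
For the Euclidean ball, the form $\langle\cdot,v^*\rangle$ vanishes at the midpoint of every such chord, so it gives equality in (\ref{chord}). The right-hand side is therefore $-\E\ln|X_1|=c_m$. The stated values follow because $X_1^2$ has the beta distribution with parameters $\frac12$ and $\frac{m+1}2$.

For a general norm and $0\leq a\leq1$, the set $\{v\in K:v+2av^*\in K\}$ contains $(1-a)K-av^*$. Its volume relative to $K$ is $\E(1-2a/L(X))_+$, which is thus at least $(1-a)^m$. Hence
\begin{align*}
1+\E\ln\frac2{L(X)}&=\int_0^1\frac{1-\E(1-2a/L(X))_+}a\,da\\
&\leq\int_0^1\frac{1-(1-a)^m}a\,da=\sum_{j=1}^m\frac1j .
\end{align*}

For both the $\ell_1$ norm and the Euclidean norm, the problem $y^q=x_1^p$ has $\WC=1$ and $\SLP=\alpha\,\E\ln|X_1|$. In the $\ell_1$ ball, $|X_1|$ has density $m(1-t)^{m-1}$ on $[0,1]$, so $\E\ln|X_1|=-\sum_{j\leq m}1/j$. Both bounds are therefore attained.
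\end{proof}

\end{document}
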